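\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\bbI{\mathbb{I}}
\def\bbR{\mathbb{R}}
\def\eps{\epsilon}
\def\Fint{\cF_{\rm int}}
\def\Fface{\cF_{\rm face}}
\def\ol{\overline}

\title{Necessary and Sufficient Conditions for the Existence\\ of an Axiom Cluster Tree}
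\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias-Castro and Coda define the hierarchical clustering of a piecewise constant density by three axioms, and recover Hartigan's cluster tree as a limit for certain continuous densities on certain spaces. We determine exactly which continuous functions admit such a limit, on every separable, connected, locally connected metric space. When closed bounded sets are compact, they are the functions that vanish at infinity. We also characterize the partitions on which the construction extends to all piecewise continuous functions vanishing at infinity. Lastly, we enlarge the class of approximations so as to include ordinary histograms. The limit is still Hartigan's tree for a continuous density, but for a discontinuous density it is the tree of the lower semicontinuous envelope, which can be different.
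\end{abstract}

\section{Introduction}
\label{sec:intro}

A statistical theory of clustering needs a target, that is, a clustering of the population from which the data were drawn. In hierarchical clustering the usual target is the tree of Hartigan~\cite{hartigan}, made of the connected components of the upper level sets of the density. Arias-Castro and Coda~\cite{ac} justify this choice in two stages. They first state three axioms for the clusters of a piecewise constant function. They then call a tree an \emph{axiom cluster tree} for $f$ if it is the limit of the trees of piecewise constant functions converging uniformly to $f$, where any two pieces that touch are required to share a face.

Their main result \cite[Th 4.2, Prop 4.4]{ac} is that Hartigan's tree is an axiom cluster tree for $f$, unique up to merge distortion distance zero, under two sets of assumptions. The function is continuous, vanishes at infinity, and has connected upper level sets at all small levels. The space has the Heine--Borel property and the `internally connected partition property'. They conjecture that some Riemannian manifolds have the latter property, and speculate that the result extends to piecewise continuous functions \cite[Sec 5.1]{ac}.

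We replace these sufficient conditions with conditions that are also necessary. Our main result, Theorem~\ref{thm:main}, holds on any separable, connected, locally connected metric space, with no compactness or partition assumption. It says that a continuous function $f$ admits an axiom cluster tree if and only if, for every $\eps>0$, the set $\{f\ge\eps\}$ is covered by finitely many bounded connected sets on each of which $f$ varies by at most $\eps$. Separability cannot be omitted.

For piecewise continuous functions, the speculation is false as stated, but we identify exactly the partitions for which it is true (Theorem~\ref{thm:piecewise}). The case of the trivial partition confirms the conjecture for all connected Riemannian manifolds. We also relax the requirement that touching pieces share a face, which excludes even a square grid (Theorem~\ref{thm:comparison}). With this relaxation, the axioms assign a tree to every piecewise continuous density on a polyhedral partition that vanishes at infinity, and this tree is not always Hartigan's.

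\subsection{Related Work}

Most axiomatic work on clustering concerns methods that act on finite data \cite{kleinberg, carlsson, kuroda}. At the population level, the closest work besides \cite{ac} is that of Thomann, Steinwart and Schmid~\cite{thomann}, who use additivity axioms and monotone limits of measures, and whose clusterings are finite forests. The merge distortion metric and the stability of Hartigan's tree are due to Eldridge, Belkin and Wang~\cite{eldridge}; see also \cite{kim}.

The closest work in topology is Bing's theory of partitioning \cite{bing49, bing52}. His brick partitions are internally connected, so that the compact case of Corollary~\ref{cor:manifold} already follows from his results, and the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:piecewise} is a relative of his refinement theorems. Our version allows for noncompact spaces, regions that are not uniformly locally connected, and regions that touch without sharing a face. Its proof perturbs an additively weighted Voronoi diagram \cite{aurenhammer} for a convex metric \cite{bing49, moise, tominaga} on the Mazurkiewicz completion of the regions \cite{bjorn}.

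The proof of Theorem~\ref{thm:main} uses none of this. It relies on flattening local extrema, a device that goes back to Lebesgue and is known in image processing as morphological reconstruction \cite{vincent}. The link between semicontinuity and the adjacency of pixels, which underlies Theorem~\ref{thm:comparison}(b), is also familiar in that field \cite{caselles}.

\subsection{Content}

Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:axioms} recalls the axioms and compares the resulting tree with Hartigan's. Continuous functions are treated in Section~\ref{sec:continuous}, and piecewise continuous functions in Section~\ref{sec:piecewise}. We close with a discussion in Section~\ref{sec:discussion}. Appendix~\ref{sec:voronoi} contains the construction of partitions, and Appendix~\ref{sec:comb} a non-separable counterexample.

\section{Preliminaries}
\label{sec:prelim}

We fix a connected and locally connected metric space $(\Omega,d)$, with open balls $B(x,r)$. It is \emph{Heine--Borel} if its closed bounded sets are compact. We write $\ol A$ for the closure of $A$, and $A^\circ$ or $\inte(A)$ for its interior. A component $Q$ of an open set $L$ is open and satisfies $\ol Q\cap L=Q$.

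Fix $x_0\in\Omega$ and let $O_r$ be the component of $B(x_0,r)$ containing $x_0$. The union of these increasing sets is open and closed, and so equals $\Omega$. Hence every compact set, and every bounded connected set, lies in some $O_r$.

The functions to be clustered are nonnegative. We let $\osc_A f=\sup_{x,y\in A}|f(x)-f(y)|$, and say that $f$ \emph{vanishes at infinity} if $\{f\ge\lambda\}$ is bounded for all $\lambda>0$. The lower semicontinuous envelope of $f$ is $f_-(x)=\sup_{r>0}\inf_{B(x,r)}f$. The function $f$ is \emph{quasi-continuous} \cite{kempisty} if, for all $x$ and $\delta>0$, every neighborhood of $x$ contains a nonempty open set on which $|f-f(x)|<\delta$. In that case,
\begin{equation}
\label{quasi}
W \text{ open and } W\subseteq\ol A \quad\Longrightarrow\quad f(W)\subseteq\ol{f(A)}.
\end{equation}

\begin{definition}[\textbf{Cluster trees and merge distortion}]
A cluster tree is a collection $\cC$ of connected sets, any two of which are nested or disjoint. When $\cC$ is attached to a function $f$, its merge height is
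\[
m_\cC(x,y)=\sup\big\{\textstyle\inf_C f : C\in\cC,\ x,y\in C\big\},\qquad \sup\emptyset=0.
\]
The merge distortion distance is $d_M(\cC,\cC')=\sup_{x,y}|m_\cC(x,y)-m_{\cC'}(x,y)|$.
\end{definition}

Hartigan's tree $\cH_f$ consists of the components of the sets $\{f\ge\lambda\}$, $\lambda>0$. Its merge height is
\[
m_f(x,y)=\sup\big\{\textstyle\inf_C f: C\text{ connected},\ x,y\in C\big\}.
\]

\begin{definition}[\textbf{Cells and neighbors}]
A \emph{cell} is a connected set whose interior is nonempty and connected. A cell $A$ is \emph{solid} if $A\subseteq\ol{A^\circ}$. Cells $A$ and $B$ are \emph{neighbors}, written $A\sim B$, if $\inte(\ol A\cup\ol B)$ is connected. A family of cells is \emph{linked} if the graph defined on it by $\sim$ is connected. It is \emph{internally connected} if $A\sim B$ for all members $A,B$, distinct or not, whose closures meet.
\end{definition}

If $Q$ is nonempty, open and connected, then any $A$ with $Q\subseteq A\subseteq\ol Q$ is a solid cell.

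\begin{lemma}
\label{lem:face}
\begin{enumerate}[(a)]
\item Two solid cells $A,B$ are neighbors if some connected open set $W\subseteq\ol A\cup\ol B$ meets both $\ol A$ and $\ol B$. In particular, $A\sim A$.
\item If $\{A_i\}$ is a finite linked family of solid cells, then $\inte(\bigcup_i\ol{A_i})$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case the interior in question has a dense connected subset. In (a) it is $A^\circ\cup W\cup B^\circ$. In (b) it is the union of the sets $\inte(\ol{A_i}\cup\ol{A_j})$ over all pairs with $A_i\sim A_j$.
\end{proof}

\section{Axioms}
\label{sec:axioms}

\subsection{Piecewise Constant Functions}

Following \cite{ac}, let $\cF$ be the class of functions $g=\sum_{i=1}^m\lambda_i\bbI_{A_i}$, where the $\lambda_i$ are positive, the $A_i$ are disjoint bounded cells, and $\inte(\bigcup_i\ol{A_i})$ is connected. The cells are regarded as part of the data. The subclass $\Fint$ consists of those $g$ whose family of cells is internally connected.

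The axioms of \cite{ac} ask that a cluster be a union of cells (Axiom 2), that these cells be linked (Axiom 1), and that their values all exceed the value of any neighboring cell outside the cluster (Axiom 3). The finest axiom cluster tree $\cC^*_g$ is the collection of all sets that satisfy the axioms \cite[Prop 3.3]{ac}.\footnote{Such a set can be disconnected if a face common to two cells is left out of both. This has no bearing on Theorem~\ref{thm:comparison}, and it does not occur for the approximations constructed below.} These sets correspond to the components of the graph $\sim$ restricted to $\{A_i:\lambda_i\ge t\}$, for $t>0$. The merge height of $\cC_g^*$ is therefore
\begin{equation}
\label{chain}
m^*_g(x,y)=\sup\big\{\min(\lambda_{i_0},\dots,\lambda_{i_k}) : k\ge0,\ x\in A_{i_0}\sim\cdots\sim A_{i_k}\ni y\big\}.
\end{equation}

We introduce a class that lies between $\Fint$ and $\cF$.

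\begin{definition}[\textbf{Face-connected family}]
A locally finite family of disjoint cells is \emph{face-connected} if, for every connected open set $W$ contained in its union, the cells that meet $W$ are linked. We let $\Fface$ be the class of $g\in\cF$ whose family of cells is face-connected.
\end{definition}

This property passes to subfamilies, as does that of being internally connected.

\begin{lemma}
\label{lem:linked}
Consider a locally finite family of disjoint cells, with union $X$.
\begin{enumerate}[(a)]
\item If it is internally connected, then the cells that meet any given connected subset of $X$ are linked. In particular, $\Fint\subseteq\Fface$.
\item It is face-connected if and only if, for each $x\in X^\circ$, the cells whose closure contains $x$ are linked.
\item It is face-connected if $\Omega=\bbR^n$ and the cells are solid with convex closures.
\end{enumerate}
\end{lemma}

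\begin{proof}
Let $C\subseteq X$ be connected, and suppose that the cells meeting $C$ are not linked. Split them into two nonempty classes with no neighbors across. The unions of closures over the two classes are closed sets that meet $C$ and together cover it. Hence some $x\in C$ lies in the closure of a cell from each class. This proves (a).

If $C$ is open, every cell whose closure contains $x$ meets $C$, so these cells are not linked. This proves the `if' part of (b). For the converse, take for $W$ a connected open neighborhood of $x$ in $X$ that meets only the cells whose closure contains $x$.

In (c), the closures of three distinct cells intersect in a convex set of dimension at most $n-2$, for otherwise two of them would contain a common half-ball. Removing these intersections from a connected open set $W\subseteq X$ leaves a connected open set $C$, which is dense in $W$ and so meets the same cells. The point $x$ found above now lies in exactly two closures. Lemma~\ref{lem:face}(a), applied to a small ball around $x$, gives a contradiction.
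\end{proof}

\subsection{Comparison with Hartigan's Cluster Tree}

For $g\in\Fface$, the trees $\cC^*_g$ and $\cH_g$ can differ, so the stability of Hartigan's tree, which is what is used in \cite{ac}, does not apply. We compare $\cC_g^*$ directly with the tree of the function being approximated.

\begin{theorem}
\label{thm:comparison}
Let $f$ be quasi-continuous, let $g\in\Fface$, and set $\eta=\|f-g\|_\infty$.
\begin{enumerate}[(a)]
\item If $f$ is continuous, or if $g\in\Fint$, then $d_M(\cC^*_g,\cH_f)=\eta$.
\item If the cells of $g$ are solid, then $|m^*_g(x,y)-m_{f_-}(x,y)|\le\eta$ whenever $f$ is continuous at $x$ and~$y$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound $m_g^*$ from above. Take a chain as in \eqref{chain}, with smallest value $s$, and let
\[
W=A_{i_0}^\circ\cup\bigcup_{l=1}^k\inte\big(\ol{A_{i_{l-1}}}\cup\ol{A_{i_l}}\big).
\]
This set is open and connected, and $f\ge s-\eta$ on it by \eqref{quasi}. The connected set $W\cup A_{i_0}\cup A_{i_k}$ then shows that $m_f(x,y)\ge s-\eta$. In the setting of (b), we have $x,y\in\ol W$, so that $W\cup\{x,y\}$ is connected, and $f_-\ge s-\eta$ on this set. Thus $m_g^*\le m_f+\eta$ in general, and $m_g^*(x,y)\le m_{f_-}(x,y)+\eta$ in the setting of (b).

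For the lower bound, suppose that $\eta<t<m_{f_-}(x,y)$. Then $x$ and $y$ lie in the same component $C$ of the open set $\{f_->t\}$. Since $g>t-\eta>0$ on $C$, the cells cover $C$, and those that meet it have values above $t-\eta$. They are linked because $C$ is open and connected. Hence $m_g^*\ge m_{f_-}-\eta$. If $g\in\Fint$, Lemma~\ref{lem:linked}(a) lets us argue in the same way with a component of $\{f>t\}$, which gives $m_g^*\ge m_f-\eta$.

This proves (b) and, as $f_-=f$ for continuous $f$, the inequality $d_M\le\eta$ in (a). Equality holds because $m^*_g(x,x)=g(x)$ and $m_f(x,x)=f(x)$.
\end{proof}

\begin{remark}
The theorem fails for $\cF$ itself. Let $\Omega$ consist of three segments joined at an endpoint. Take the segments as cells, with the junction assigned to one of them, and let $f=g=1$. No two distinct cells are neighbors, so that $d_M(\cC_g^*,\cH_f)=1$.
\end{remark}

\section{Extension to Continuous Functions}
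\label{sec:continuous}

The following is \cite[Def 4.1]{ac}, which we apply without any prior assumption on $f$ or its support.

\begin{definition}[\textbf{Axiom cluster tree}]
\label{def:act}
A cluster tree $\cC$ attached to $f$ is an axiom cluster tree for $f$ if there are $g_n\in\Fint$ such that $\|g_n-f\|_\infty\to0$ and $d_M(\cC^*_{g_n},\cC)\to0$.
\end{definition}

Our criterion is an analog, for functions, of Sierpi\'nski's property S for sets (see \cite{bing52}).

\begin{definition}[\textbf{Finite cover property}]
A function $f$ has the finite cover property if, for every $\eps>0$, the set $\{f\ge\eps\}$ is covered by finitely many bounded connected sets $C\subseteq\Omega$ with $\osc_Cf\le\eps$.
\end{definition}

\begin{theorem}
\label{thm:main}
Suppose that $\Omega$ is separable. For a continuous $f:\Omega\to[0,\infty)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $f$ has the finite cover property;
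\item $f$ is a uniform limit of functions in $\Fint$;
\item $f$ admits an axiom cluster tree;
\item $f$ is a uniform limit of functions in $\cF$.
\end{enumerate}
In that case, the axiom cluster trees for $f$ are $\cH_f$ and the trees at distance zero from it. This remains true if $\Fint$ is replaced with $\Fface$ in Definition~\ref{def:act}.
\end{theorem}

The substance is in (i)$\Rightarrow$(ii). We would like to cut $\Omega$ along finitely many level sets of $f$ and take the resulting components as cells. However, there may be infinitely many components, and two of them may touch without being neighbors. The next lemma deals with the first difficulty, and a suitable choice of levels deals with the second.

\begin{lemma}
\label{lem:flatten}
Let $u:\Omega\to[a,b]$ be continuous, with $a<b$, and suppose that $E_a=\{u=a\}$ and $E_b=\{u=b\}$ are nonempty. There is a continuous $v:\Omega\to[a,b]$ such that:
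\begin{enumerate}[(a)]
\item $v=u$ on $E_a\cup E_b$;
\item $\osc_Zv\le\osc_Zu$ for every connected set $Z$;
\item for $a<t<b$, every component of $\{v>t\}$ meets $E_b$, and every component of $\{v<t\}$ meets $E_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $C$ ranging over the connected sets that contain $x$, define
\[
p(x)=\sup\{\textstyle\inf_Cu : C\cap E_b\ne\emptyset\},\qquad
v(x)=\inf\{\textstyle\sup_Cp : C\cap E_a\ne\emptyset\}.
\]
Then $a\le p\le u$ and $p\le v\le b$. Singletons show that $p=b$ on $E_b$ and $v=a$ on $E_a$, and (a) follows. If $Z$ is connected and $x,y\in Z$, replacing $C$ with $C\cup Z$ gives
\begin{equation}
\label{transport}
p(y)\ge\min\{p(x),\textstyle\inf_Zu\},\qquad v(y)\le\max\{v(x),\textstyle\sup_Zp\}.
\end{equation}
Since $p\le u$ and $v\ge p$, we get $\osc_Zv\le\osc_Zp\le\osc_Zu$. This is (b), and it implies that $v$ is continuous because $\Omega$ is locally connected.

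If $v(x)<t$, some connected set $C\ni x$ meets $E_a$ and has $\sup_Cp<t$, and then $v<t$ on all of $C$. So every component of $\{v<t\}$ meets $E_a$. Likewise, every component of $\{p>t\}$ meets $E_b$.

Finally, let $Q$ be a component of $\{v>t\}$. It is open and misses $E_a$, so it has a boundary point $x$, and $v(x)\le t$. If we had $p\le t$ on $Q$, then \eqref{transport} with $Z=Q\cup\{x\}$ would give $v\le t$ on $Q$. Therefore $Q$ meets $\{p>t\}$. As $v\ge p$, it contains a component of that set, and so it meets $E_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (ii)$\Rightarrow$(iii) and the last two assertions follow from Theorem~\ref{thm:comparison}(a) and the triangle inequality, while (iii)$\Rightarrow$(iv) holds by definition. If $g\in\cF$ and $\|f-g\|_\infty<\eps/2$, the cells of $g$ cover $\{f\ge\eps\}$ and $f$ oscillates by at most $\eps$ on each, so that (iv)$\Rightarrow$(i).

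Now assume (i), which implies that $f$ is bounded. If $f=0$, it is the limit of $\lambda\bbI_{O_1}$ as $\lambda\to0$. If $f$ is a positive constant, then $\Omega$ is bounded and $f\in\Fint$. Otherwise, fix an integer $q\ge1$ and set
\[
\eps=\frac{\sup f-\inf f}{2q+1},\qquad a_k=\inf f+(2k-1)\eps,\qquad b_k=a_k+\eps,\qquad k=1,\dots,q.
\]
It suffices to find $g\in\Fint$ with $\|f-g\|_\infty\le3\eps$.

Let $v_k$ be given by Lemma~\ref{lem:flatten} applied to $u=\min\{\max\{f,a_k\},b_k\}$. Then
\begin{equation}
\label{clamp}
v_k=a_k\text{ on }\{f\le a_k\},\qquad v_k=b_k\text{ on }\{f\ge b_k\},
\end{equation}
and $\osc_Zv_k\le\osc_Zf$ for connected $Z$. Let $\cO$ be the collection of bounded connected open sets that contain $\{f\ge\eps/2\}$. By (i), it includes $O_r$ for all large $r$. For $O\in\cO$ and $t\in\prod_k(a_k,b_k)$, define \emph{layers} $L_k$, and subsets $M_k\subseteq L_k$, by
\begin{align*}
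L_0&=O\cap\{v_1<t_1\}, & M_0&=\{f=a_1\},\\
L_k&=\{v_k>t_k\}\cap\{v_{k+1}<t_{k+1}\}, & M_k&=\{b_k\le f\le a_{k+1}\}\qquad(0<k<q),\\
L_q&=\{v_q>t_q\}, & M_q&=\{f\ge b_q\}.
\end{align*}
By \eqref{clamp}, the layers are disjoint open subsets of $O$, and $f$ oscillates by at most $3\eps$ on each.

\smallskip
\emph{Step 1: every component $Q$ of $L_k$ meets $M_k$.} If not, since $f(Q)$ is an interval, we are in one of three cases.
\begin{itemize}
\item $k\ge1$ and $f<b_k$ on $Q$. Then $\ol Q\subseteq\{v_{k+1}<t_{k+1}\}$ if $k<q$, and in any case $\ol Q\cap\{v_k>t_k\}=\ol Q\cap L_k=Q$. So $Q$ is a component of $\{v_k>t_k\}$ that misses $\{f\ge b_k\}$, contrary to Lemma~\ref{lem:flatten}(c).
\item $k<q$ and $f>a_{k+1}$ on $Q$. Then $\ol Q$ lies in $\{v_k>t_k\}$, or in $O$ if $k=0$. So $Q$ is a component of $\{v_{k+1}<t_{k+1}\}$ that misses $\{f\le a_{k+1}\}$, again contrary to Lemma~\ref{lem:flatten}(c).
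\item $k=0$ and $f<a_1$ on $Q$. Then $v_1=a_1$ on $\ol Q$, so that $\ol Q\cap O=Q$, and $Q=O$ by connectedness. But $O$ contains points where $f>a_1$.
\end{itemize}

\emph{Step 2: the number $n_k$ of components of $L_k$ is finite.} Take $\delta\in(0,\eps/2)$ smaller than all the numbers $t_j-a_j$ and $b_j-t_j$. Cover $\{f\ge\delta\}$, and with it $M_k$, by finitely many connected sets on which $f$ oscillates by at most $\delta$. Each $v_j$ also oscillates by at most $\delta$ on these sets, so any of them that meets $M_k$ is contained in $L_k$, by \eqref{clamp} and the definition of $\cO$. By Step 1, every component of $L_k$ contains one of them.

\smallskip
\emph{Step 3: choice of $O$ and $t$.} The layer $L_k$ grows when $t_k$ is lowered (or $O$ is enlarged, if $k=0$) and when $t_{k+1}$ is raised (if $k<q$), while $M_k$ stays fixed. By Step 1, every component of the larger layer contains a component of the smaller one. Thus $n_k$ cannot increase as $L_k$ grows. It strictly decreases if the larger layer contains a point common to the closures of two components of the smaller one.

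Choose a pair $(O,t_1)$ that minimizes $n_0$, and fix this $O$. Then $n_0$ takes its minimum value on the open box $T_0$ of all vectors with a larger first coordinate. For $k=1,\dots,q$ in turn, pick a point of $T_{k-1}$ that minimizes $n_k$ over $T_{k-1}$. Let $T_k$ be the open box of vectors in $T_{k-1}$ whose $k$th coordinate is smaller than at that point and, if $k<q$, whose $(k+1)$th coordinate is larger. All the $n_k$ are constant on the nonempty open box $T_q$.

For $t\in T_q$, distinct components of the same layer have disjoint closures. Indeed, for $k\ge1$, a small move within $T_q$ produces a layer that contains $\ol{L_k}$, without changing $n_k$. For $k=0$, raising $t_1$ and replacing $O$ with some $O_r\supseteq\ol O$ produces a layer that contains $\ol{L_0}$, and $n_0$ cannot decrease.

Since $\Omega$ is separable, only countably many level sets of $v_k$ have nonempty interior. We fix $t\in T_q$ such that all the sets $\{v_k=t_k\}$ are nowhere dense.

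\smallskip
\emph{Step 4: the cells.} Let $Q_1,\dots,Q_m$ be the components of all the layers. Every point of $O$ outside $\bigcup_k\{v_k=t_k\}$ belongs to a layer, so $\bigcup_iQ_i$ is dense in $O$. Assign each remaining point of $O$ to some $Q_i$ whose closure contains it. This partitions $O$ into solid cells $A_i$ with $Q_i\subseteq A_i\subseteq\ol{Q_i}$.

Suppose that $x\in\ol{A_i}\cap\ol{A_j}$ with $i\ne j$. By Step 3, $Q_i$ and $Q_j$ lie in different layers, say $L_l$ and $L_k$ with $l<k$. Then $v_{l+1}(x)\le t_{l+1}$ and $v_k(x)\ge t_k$, so that $a_k<f(x)<b_{l+1}$ by \eqref{clamp}. Hence $k=l+1$ and $x\in O$. Three layers cannot be pairwise consecutive, so $x$ is in the closure of no other cell. A small connected open neighborhood of $x$ is thus contained in $\ol{A_i}\cup\ol{A_j}$, and $A_i\sim A_j$ by Lemma~\ref{lem:face}(a).

The family $\{A_i\}$ is therefore internally connected. It is linked by Lemma~\ref{lem:linked}(a) applied to $O$, so $\inte(\bigcup_i\ol{A_i})$ is connected by Lemma~\ref{lem:face}(b). Let $\lambda_i=\sup_{A_i}f$, which is positive by Step 1. Then $g=\sum_i\lambda_i\bbI_{A_i}$ belongs to $\Fint$. We have $|f-g|\le3\eps$ on $O$, and $|f-g|=f<\eps/2$ elsewhere.
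\end{proof}

\begin{corollary}
\label{cor:hb}
If $\Omega$ is Heine--Borel, a continuous $f:\Omega\to[0,\infty)$ admits an axiom cluster tree if and only if it vanishes at infinity, and then $\cH_f$ is one.
\end{corollary}

\begin{proof}
The space is separable, and the finite cover property implies that $f$ vanishes at infinity. Conversely, if $\{f\ge\eps\}$ is bounded then it is compact, and each of its points has a bounded connected neighborhood on which $f$ oscillates by at most $\eps$.
\end{proof}

\begin{example}
The density $\sin^2(x)/(\pi x^2)$ on $\bbR$ has an axiom cluster tree, although its low level sets are all disconnected and it has infinitely many bumps separated by zeros. So does $\exp(-\|x\|^2)$ on an infinite-dimensional separable Hilbert space, as one sees by covering its level sets with spherical shells. Neither function is covered by \cite{ac}. On that Hilbert space, a continuous function made of infinitely many disjoint bumps of height one has no axiom cluster tree, even if its support is bounded.
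\end{example}

\section{Extension to Piecewise Continuous Functions}
\label{sec:piecewise}

In this section $\Omega$ is Heine--Borel, except in Corollary~\ref{cor:manifold}. Let $\cR$ be a locally finite partition of $\Omega$ into solid cells, called \emph{regions}, and let $D$ be the union of their interiors, which is open and dense. A function is \emph{piecewise continuous on $\cR$} if its restriction to each region $R$ extends continuously to $\ol R$. Such a function is quasi-continuous, and it is continuous at every point of $D$.

\subsection{Existence of Approximations}

\begin{definition}[\textbf{Unpinched and regular partitions}]
A \emph{star} at $x$ is an open neighborhood $N$ of $x$ such that $N\cap D$ has finitely many components, called \emph{sectors}, each having $x$ in its closure. The partition $\cR$ is \emph{unpinched} if every point has stars of arbitrarily small diameter whose sectors are pairwise neighbors. It is \emph{regular} if every point has stars of arbitrarily small diameter whose sectors are linked.
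\end{definition}

For example, three rays from the origin divide the plane into an unpinched partition. Four rays give a partition that is regular but not unpinched.

\begin{theorem}
\label{thm:piecewise}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\cR$ is unpinched;
\item for every $r>0$, $\cR$ is refined by a locally finite, internally connected partition of $\Omega$ into solid cells of diameter at most $r$;
\item every nonnegative function that is piecewise continuous on $\cR$ and vanishes at infinity is a uniform limit of functions in $\Fint$.
\end{enumerate}
The equivalence also holds with `regular' in (i), `face-connected' in (ii), and `functions in $\Fface$ with solid cells' in (iii).
\end{theorem}

\begin{proof}
We treat the two versions together. The implication (i)$\Rightarrow$(ii) is proved in Appendix~\ref{sec:voronoi}.

(ii)$\Rightarrow$(iii). Given $f$ and $\eps>0$, take a bounded connected open set $O\ne\emptyset$ containing the compact set $\ol{\{f\ge\eps\}}$. The compact set $K=\{x:d(x,O)\le1\}$ meets finitely many regions $R$, and $f$ is uniformly continuous on each $R\cap K$. So, for $r\le1$ small enough, $f$ oscillates by at most $\eps$ on every cell of the partition in (ii) that meets $O$. These cells $A_1,\dots,A_m$ are finitely many and linked. By Lemma~\ref{lem:face}(b), $g=\sum_i(\eps+\inf_{A_i}f)\bbI_{A_i}$ belongs to the required class, and $\|f-g\|_\infty\le\eps$.

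(iii)$\Rightarrow$(i). Fix $x$ and $r>0$, and let $R_1,\dots,R_p$ be the regions that meet the closed ball of radius $r$ around $x$. Let $\chi\ge0$ be continuous, with bounded support, and equal to $1$ on that ball. Define
\[
f(y)=\chi(y)\big(2k+d(x,y)/r\big)\quad\text{for }y\in R_k,
\]
and $f=0$ on the other regions. Take $g$ as in (iii), with cells $A_i$, such that $\eta=\|f-g\|_\infty<1/2$.

The sets $G_i=\inte(\ol{A_i})$ are connected, since $A_i\sim A_i$ in both versions, and $\osc_{G_i}f\le2\eta<1$ by \eqref{quasi}. The cells cover $B(x,r)$ and the sets $\ol{A_i}\setminus G_i$ are nowhere dense, so the closures $\ol{G_i}$ cover $B(x,r)$. Let $I=\{i:x\in\ol{G_i}\}$ and take $i\in I$. On $G_i$, $f$ comes arbitrarily close to an even integer, and so it takes no odd integer value. Thus $G_i$ misses the sphere $\{y:d(x,y)=r\}$ and lies in $B(x,r)$. In that ball, the values of $f$ on distinct regions differ by more than $1$. Hence $G_i$ lies in a single region and, being open, in $D$.

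The set $N=\inte(\bigcup_{i\in I}\ol{G_i})$ is a neighborhood of $x$ of diameter at most $2r$. Each component of $N\cap D$ meets, and therefore contains, some $G_i$ with $i\in I$. So $N$ is a star at $x$. If $i,j\in I$ and $A_i\sim A_j$, then $G_i\cup G_j$ is dense in the connected open set $\inte(\ol{A_i}\cup\ol{A_j})$, and the sectors containing $G_i$ and $G_j$ are neighbors by Lemma~\ref{lem:face}(a). In the first version, the cells $A_i$, $i\in I$, are pairwise neighbors. In the second, they are exactly the cells whose closure contains $x$, and they are linked by Lemma~\ref{lem:linked}(b). In either case the sectors inherit the property.
\end{proof}

By the second version of the theorem and Lemma~\ref{lem:linked}(c), a partition of $\bbR^n$ is regular whenever the closures of its regions are unions of tiles from a locally finite tiling by convex sets: intersect the tiles with a fine grid. This covers polyhedral partitions, and also their images under homeomorphisms of $\bbR^n$, since regularity is a topological property.

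A connected space has the \emph{internally connected partition property} of \cite{ac} if it has locally finite, internally connected partitions into cells of arbitrarily small maximal diameter.

\begin{corollary}
\label{cor:manifold}
Every connected, locally connected, locally compact metric space has the internally connected partition property. This includes every connected Riemannian manifold, complete or not.
\end{corollary}

\begin{proof}
Such a space is $\sigma$-compact, so it carries a continuous function $\psi\ge0$ with compact sublevel sets. The metric $d(x,y)+|\psi(x)-\psi(y)|$ is Heine--Borel, dominates $d$, and defines the same topology. Apply Theorem~\ref{thm:piecewise} to $\cR=\{\Omega\}$, for which any connected open neighborhood is a star with one sector.
\end{proof}

\begin{remark}
The corollary is of use even in $\bbR^3$. The shifted grid in the arXiv version of \cite[Prop B.1]{ac} contains the unit cubes with lowest corners $(0,0,0)$ and $(1,\frac12,1)$. Their closures meet only along a segment, so that grid is not internally connected.
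\end{remark}

\subsection{The Limiting Tree}

Theorems~\ref{thm:comparison} and~\ref{thm:piecewise} together give the following.

\begin{corollary}
\label{cor:limit}
Let $f\ge0$ be piecewise continuous on $\cR$ and vanish at infinity.
\begin{enumerate}[(a)]
\item If $\cR$ is unpinched, the axiom cluster trees for $f$ are $\cH_f$ and the trees at distance zero from it.
\item If $\cR$ is regular, there are $g_n\in\Fface$ with solid cells that converge uniformly to $f$, and for every such sequence,
\[
\sup_{x,y\in D}\big|m^*_{g_n}(x,y)-m_{f_-}(x,y)\big|\le\|g_n-f\|_\infty\to0.
\]
\end{enumerate}
\end{corollary}

Thus, off the boundaries of the regions, the axioms select $\cH_{f_-}$. The next example shows that (a) can fail for a regular partition, and that $f_-$ cannot be replaced with $f$ in (b).

\begin{example}
Let $R_1,\dots,R_4$ be the quadrants of the plane, each boundary point being assigned to an adjacent quadrant and the origin to $R_1$. Let $\chi(x)=\min\{1,(2-\|x\|)_+\}$, and set $f=2\chi$ on $R_1\cup R_3$ and $f=\chi$ on $R_2\cup R_4$. For $x\in R_1^\circ$ and $y\in R_3^\circ$ in the open unit disc, $m_f(x,y)=2$ while $m_{f_-}(x,y)=1$. Hartigan's tree has a single top cluster, whereas the limit in (b) has two.

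Moreover, $f$ has no axiom cluster tree in the sense of Definition~\ref{def:act}. Suppose that $g\in\Fint$ and $\|f-g\|_\infty<1/2$. The sets $G_i=\inte(\ol{A_i})$ are finitely many and their closures cover the unit disc. So there are $i,j$, possibly equal, such that $G_i\cap R_1^\circ$ and $G_j\cap R_3^\circ$ both accumulate at the origin. Then $\lambda_i,\lambda_j>3/2$, which forces $A_i\cup A_j\subseteq R_1\cup R_3$. Hence $\inte(\ol{A_i}\cup\ol{A_j})$ lies in $R_1^\circ\cup R_3^\circ$ and meets both quadrants. It is disconnected although $\ol{A_i}$ and $\ol{A_j}$ meet, a contradiction.
\end{example}

\section{Discussion}
\label{sec:discussion}

\subsection{Extensions}

Theorem~\ref{thm:main} characterizes individual continuous functions, while Theorem~\ref{thm:piecewise} characterizes partitions. We have not characterized the individual discontinuous functions that admit an axiom cluster tree. We also leave open whether local compactness can be weakened to separability in Corollary~\ref{cor:manifold}. Appendix~\ref{sec:comb} shows that it cannot simply be dropped.

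\subsection{Practical Implications}

The proof of Theorem~\ref{thm:comparison} does not use the connectedness of the support of $g$. By Lemma~\ref{lem:linked}(c), it thus applies to any histogram $\hat f$ on $\bbR^n$ with finitely many bounded convex bins, be they cubes, Voronoi cells, or the leaves of a $k$-d tree. When the density $f$ is continuous, the tree obtained by merging bins across faces is at distance exactly $\|\hat f-f\|_\infty$ from $\cH_f$. No special grid is needed.

\begin{thebibliography}{99}
\small

\bibitem{ac} E.~Arias-Castro and E.~Coda. An axiomatic definition of hierarchical clustering. \emph{J. Mach. Learn. Res.}, 26(10):1--26, 2025. Our numbering refers to arXiv:2407.03574 (July 2024).

\bibitem{aurenhammer} F.~Aurenhammer. Voronoi diagrams: a survey of a fundamental geometric data structure. \emph{ACM Comput. Surv.}, 23:345--405, 1991.

\bibitem{bing49} R.~H. Bing. Partitioning a set. \emph{Bull. Amer. Math. Soc.}, 55:1101--1110, 1949.

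\bibitem{bing52} R.~H. Bing. Partitioning continuous curves. \emph{Bull. Amer. Math. Soc.}, 58:536--556, 1952.

\bibitem{bjorn} A.~Bj\"orn, J.~Bj\"orn, and N.~Shanmugalingam. The Mazurkiewicz distance and sets that are finitely connected at the boundary. \emph{J. Geom. Anal.}, 26:873--897, 2016.

\bibitem{carlsson} G.~Carlsson and F.~M\'emoli. Characterization, stability and convergence of hierarchical clustering methods. \emph{J. Mach. Learn. Res.}, 11:1425--1470, 2010.

\bibitem{caselles} V.~Caselles and P.~Monasse. \emph{Geometric Description of Images as Topographic Maps}. Springer, 2010.

\bibitem{dooley} R.~A. Dooley. Extending a complete convex metric. \emph{Proc. Amer. Math. Soc.}, 34:553--559, 1972.

\bibitem{eldridge} J.~Eldridge, M.~Belkin, and Y.~Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. In \emph{Conference on Learning Theory}, 2015.

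\bibitem{hartigan} J.~A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem{kempisty} S.~Kempisty. Sur les fonctions quasicontinues. \emph{Fund. Math.}, 19:184--197, 1932.

\bibitem{kim} J.~Kim, Y.-C. Chen, S.~Balakrishnan, A.~Rinaldo, and L.~Wasserman. Statistical inference for cluster trees. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{kleinberg} J.~Kleinberg. An impossibility theorem for clustering. In \emph{Advances in Neural Information Processing Systems}, 2002.

\bibitem{kuroda} D.~Kuroda, M.~Dreveton, M.~Grossglauser, and P.~Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

\bibitem{moise} E.~E. Moise. Grille decomposition and convexification theorems for compact metric locally connected continua. \emph{Bull. Amer. Math. Soc.}, 55:1111--1121, 1949.

\bibitem{thomann} P.~Thomann, I.~Steinwart, and N.~Schmid. Towards an axiomatic approach to hierarchical clustering of measures. \emph{J. Mach. Learn. Res.}, 16:1949--2002, 2015.

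\bibitem{tominaga} A.~Tominaga and T.~Tanaka. Convexification of locally connected generalized continua. \emph{J. Sci. Hiroshima Univ. Ser. A}, 19:301--306, 1955.

\bibitem{vincent} L.~Vincent. Morphological grayscale reconstruction in image analysis: applications and efficient algorithms. \emph{IEEE Trans. Image Process.}, 2:176--201, 1993.

\end{thebibliography}

\appendix

\section{Construction of Partitions}
\label{sec:voronoi}

We prove (i)$\Rightarrow$(ii) in Theorem~\ref{thm:piecewise}. We use one outside result, the extension by Tominaga and Tanaka~\cite{tominaga} of the convexification theorem of Bing and Moise (see also \cite{dooley}):
\begin{quote}
\emph{A connected, locally connected, locally compact, separable metric space admits a complete convex metric that defines the same topology.}
\end{quote}
By the theorems of Menger and Hopf--Rinow, such a metric is geodesic and Heine--Borel.

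Let $\cR$ be regular, which includes the unpinched case, and fix $r>0$. Bars denote closures in $\Omega$.

\smallskip
\emph{Step 1: cutting $\Omega$ along the boundaries of the regions.} On the interior $G$ of each region, consider the Mazurkiewicz metric
\[
\rho(x,y)=\inf\{\diam C: C\subseteq G\text{ connected},\ x,y\in C\}.
\]
It dominates $d$ and, by local connectedness, defines the same topology on $G$. A connected subset of $G$ has the same diameter for $\rho$ as for $d$. Let $Y$ be the disjoint union of the completions of the spaces $(G,\rho)$, placed at infinite distance from one another. Then $D$ is dense in $Y$, and its inclusion in $\Omega$ extends to a $1$-Lipschitz map $\pi:Y\to\Omega$. We need two facts, the second being a version of \cite[Th 1.1]{bjorn}.
\begin{enumerate}[(P1)]
\item $Y$ is locally connected, and $V\cap D$ is connected for every connected open set $V\subseteq Y$.
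\item $\pi^{-1}(K)$ is compact for every compact set $K\subseteq\Omega$.
\end{enumerate}

For (P1), let $a\in Y$ and $y,y'\in B_\rho(a,s)\cap D$. Take $\delta>0$ such that $\rho(a,y)$ and $\rho(a,y')$ are less than $s-2\delta$, and take $x\in D$ with $\rho(a,x)<\delta$. Then $x$ is joined to $y$ and to $y'$ by connected subsets of $D$ of diameter less than $s-\delta$, and these lie in $B_\rho(a,s)$. So $B_\rho(a,s)\cap D$ is connected, and by density so is $B_\rho(a,s)$. Any two points of $V$ are joined by a finite chain of balls in $V$, and consecutive balls share a point of $D$. This proves (P1).

For (P2), cover $K$ by finitely many stars of diameter at most $\delta$. The closures in $Y$ of their sectors are finitely many sets of $\rho$-diameter at most $\delta$, and they cover $\pi^{-1}(K)$. This set is thus closed and totally bounded in a complete space.

The components of $Y$ are therefore connected, locally connected, locally compact and separable. We equip each with a compatible, geodesic, Heine--Borel metric $\sigma$, and set $\sigma=\infty$ between components.

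\smallskip
\emph{Step 2: weighted Voronoi cells.} Let $\ell(y)$ be the largest $s\le1$ such that $B_\sigma(y,s)$ has $\rho$-diameter at most $r$. The function $\ell$ is positive and $1$-Lipschitz for $\sigma$. Write each component of $Y$ as a union of compact $\sigma$-annuli of width one, and choose a fine enough finite net in each annulus. We obtain countably many distinct sites $p_i$, finitely many in each $\sigma$-ball, such that every $y$ is at $\sigma$-distance less than $\ell(y)/3$ from some site.

Choose $\delta_i>0$ with $\delta_i\le\ell(p_i)/3$ and $\delta_i\le\sigma(p_i,p_j)$ for all $j\ne i$. For a vector of weights $w\in\prod_i(0,\delta_i)$, put $\phi_i(y)=\sigma(y,p_i)-w_i$ and
\[
F_i(w)=\{\phi_i\le\phi_j\text{ for all }j\},\qquad V_i(w)=\{\phi_i<\phi_j\text{ for all }j\ne i\},\qquad Q_i(w)=V_i(w)\cap D.
\]
The minimum of the $\phi_j$ is attained at every point, so the closed sets $F_i(w)$ cover $Y$. If $y\in F_i(w)$, then
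\[
\sigma(y,p_i)<\tfrac13\ell(p_i)+\tfrac13\ell(y)\le\tfrac23\ell(p_i)+\tfrac13\sigma(y,p_i).
\]
Hence $F_i(w)$ is a compact subset of $B_i=B_\sigma(p_i,\ell(p_i))$. The balls $B_i$ do not depend on $w$, form a locally finite family, and have $\rho$-diameter at most $r$.

The set $V_i(w)=Y\setminus\bigcup_{j\ne i}F_j(w)$ is open. It contains $p_i$, since $\phi_i(p_i)<0<\phi_j(p_i)$ for $j\ne i$. It is connected, because if $y\in V_i(w)$ and $z$ lies on a geodesic from $p_i$ to $y$, then
\[
\phi_i(z)=\phi_i(y)-\sigma(y,z)<\phi_j(y)-\sigma(y,z)\le\phi_j(z),\qquad j\ne i.
\]
By (P1) and (P2), the $Q_i(w)$ form a locally finite family of disjoint, nonempty, connected open subsets of $\Omega$. Each lies in a region and has diameter at most $r$.

\smallskip
\emph{Step 3: choice of the weights.} For $i\ne j$, consider the open set $Z_{ij}(w)=Y\setminus\bigcup_{l\ne i,j}F_l(w)$. Let $\Gamma_{ij}$ be the set of $w$ for which some bounded connected open set $W\subseteq\Omega$ satisfies
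\begin{equation}
\label{witness}
W\cap Q_i(w)\ne\emptyset,\qquad W\cap Q_j(w)\ne\emptyset,\qquad \pi^{-1}(\ol W)\subseteq Z_{ij}(w).
\end{equation}
The set $\Gamma_{ij}$ is open in the product topology. Indeed, $\{(y,w):y\in F_l(w)\}$ is closed, so the condition that $F_l(w)$ miss a given compact set is open in $w$. That condition is automatic for all but finitely many $l$, because $F_l(w)\subseteq B_l$. We apply this to $\pi^{-1}(\ol W)$, to a point of $W\cap Q_i(w)$, and to a point of $W\cap Q_j(w)$. In particular, the boundary $\partial\Gamma_{ij}$ is nowhere dense.

For distinct sites $p_i,p_j$ in the same component, only countably many level sets of the function $\sigma(\cdot,p_i)-\sigma(\cdot,p_j)$ on that component have nonempty interior, by separability. The space of weights is completely metrizable. By Baire's theorem, we can fix $w$ outside all the sets $\partial\Gamma_{ij}$ and such that no difference $w_i-w_j$ is one of these exceptional levels. Write $Q_i=Q_i(w)$.

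The sets $F_i(w)\cap F_j(w)$, $i\ne j$, are then nowhere dense, so $\bigcup_iV_i(w)$ is dense in $Y$. Hence the $Q_i$ contained in a region have dense union in that region. Assign each remaining point of the region to one of these $Q_i$ whose closure contains it. This gives a locally finite refinement of $\cR$ into solid cells $A_i$ of diameter at most $r$, with $Q_i\subseteq A_i\subseteq\ol{Q_i}$. A set $W$ as in \eqref{witness} misses $Q_l$ for all $l\ne i,j$, and so lies in $\ol{A_i}\cup\ol{A_j}$. By Lemma~\ref{lem:face}(a) and the choice of $w$,
\begin{equation}
\label{generic}
w\text{ is in the closure of }\Gamma_{ij}\quad\Longrightarrow\quad w\in\Gamma_{ij}\quad\Longrightarrow\quad A_i\sim A_j.
\end{equation}

\smallskip
\emph{Step 4: the cells around a point.} Fix $x\in\Omega$ and let $J=\{i:x\in\ol{A_i}\}$, a finite set. Let $N_n$ be stars at $x$ with diameters tending to zero, whose sectors are linked, or pairwise neighbors if $\cR$ is unpinched. Say that $i,j\in J$ are \emph{joined at stage $n$} if $N_n$ has sectors $S\sim S'$, possibly equal, such that $S$ meets $Q_i$ and $S'$ meets $Q_j$.

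We claim that $A_i\sim A_j$ if $i\ne j$ are joined at infinitely many stages. Let $w'$ be obtained from $w$ by adding the same small $s>0$ to $w_i$ and to $w_j$. Then $Q_i\subseteq Q_i(w')$ and $Q_j\subseteq Q_j(w')$. Moreover, the open set $Z_{ij}(w')$ contains the compact set $F_i(w)\cup F_j(w)$, and so it contains all points within some $\rho$-distance $\gamma>0$ of that set. Take a stage at which $i$ and $j$ are joined, through $S$ and $S'$, and at which $\diam N_n<\gamma$. The closure of $S\cup S'$ in $Y$ then lies in $Z_{ij}(w')$.

Let $U=\inte(\ol S\cup\ol{S'})$, a bounded connected open set containing $S\cup S'$. Every point of $\pi^{-1}(U)$ is a $\rho$-limit of points of $U\cap D$. Each of these is in turn a $\rho$-limit of points of $S\cup S'$, because $d$ and $\rho$ define the same topology on $D$. Hence $\pi^{-1}(U)\subseteq Z_{ij}(w')$. Join a point of $S\cap Q_i$ to a point of $S'\cap Q_j$ by a finite chain of connected open sets with closures in $U$, and let $W$ be their union. Then \eqref{witness} holds for $w'$, so that $w'\in\Gamma_{ij}$. Letting $s\to0$, the claim follows from \eqref{generic}.

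Now take $n$ so large that any two indices joined at stage $n$ correspond to neighboring cells, and that $N_n$ meets only the $Q_i$ with $i\in J$. Every such $Q_i$ meets a sector of $N_n$, and every sector meets some such $Q_i$. If the sectors are pairwise neighbors, then so are the cells $A_i$, $i\in J$, and as $x$ is arbitrary the partition is internally connected. If the sectors are linked, then so are these cells, and the partition is face-connected by Lemma~\ref{lem:linked}(b). \qed

\section{A Non-separable Space}
\label{sec:comb}

Let $\Omega=[0,1]^2$, where the distance between $(x,y)$ and $(x',y')$ is $|y-y'|$ if $x=x'$, and $y+|x-x'|+y'$ otherwise. This is the classical `river' metric, which is bounded, complete and geodesic. The space is a comb with a tooth $H_c=\{c\}\times(0,1]$ above every point of its base. Each tooth is open, with boundary $\{(c,0)\}$. Any two points are joined by a unique arc, which lies in every connected set containing them.

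\begin{proposition}
In any locally finite, internally connected partition of this space into cells, a single cell contains $(0,1)\times\{0\}$.
\end{proposition}

\begin{proof}
Otherwise there is $z=(c,0)$, with $0<c<1$, such that no cell contains a neighborhood of $z$ in the base. An arc meets finitely many cells, each in an interval. So there are cells $A$, $B$ and $C$ that contain an initial open piece of the segment leaving $z$ to the left, to the right, and upward, respectively. By the choice of $z$, $A\ne B$.

The connected set $C^\circ$ meets $H_c$ and does not contain $z$, so $C^\circ\subseteq H_c$. Take a ball around $z$ that meets finitely many cells. Choose $c'<c$ such that $(c',0)$ lies in $A$ and in the ball, and such that $H_{c'}$ contains none of these cells entirely. Any of them that meets $H_{c'}$ then contains $(c',0)$, and so equals $A$. Thus $A^\circ$ meets $H_{c'}$, and $A\ne C$. Likewise $B\ne C$.

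It follows that neither $A$ nor $C$ has a point with first coordinate above $c$. So $\inte(\ol A\cup\ol C)$ does not contain $z$. As it meets both $H_c$ and $H_{c'}$, it is disconnected. This is a contradiction, since $z\in\ol A\cap\ol C$.
\end{proof}

In particular, this space lacks the internally connected partition property. Also, $f(x,y)=1+x$ is Lipschitz and has the finite cover property, as one sees using vertical strips. If $g\in\Fint$ satisfied $\|f-g\|_\infty<1/2$, its cells would partition $\Omega$ and none would contain $(0,1)\times\{0\}$. Hence $f$ has no axiom cluster tree, and Theorem~\ref{thm:main} fails without separability.

\end{document}
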